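# BERNSTEIN–VON MISES THEOREMS FOR A SUBDIFFUSION EQUATION WITH KNOWN AND UNKNOWN PAST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian recovery of the potential in a subdiffusion equation of known order $\theta\in(0,1)$, in dimension $d\le3$, from $N$ noisy values of the solution in a time window $(0,T)$. The potential is known near the boundary, and the Gaussian priors and the ground truth are sufficiently smooth. If the system rests in a known state before time $0$ and the solution satisfies a nonvanishing condition, we prove an infinite-dimensional Bernstein–von Mises theorem at rate $N^{-1/2}$. This answers a question of Kow and Wang for their equation. If the past is unknown, the efficient Fisher information for the potential is zero. A Bernstein–von Mises theorem still holds, provided that a source which does not vanish where the potential is unknown is switched on at a time $\tau\in(0,T)$. For an abrupt switch the rate is $N^{-1/2}(\log N)^{2\theta+1/2}$. The limit is a white noise of explicit intensity, which is smallest for $\tau=2T/3$. Credible intervals have correct asymptotic coverage, and the limiting variance equals a local minimax lower bound. With time-independent data and an unknown bounded past, the minimax rate is no better than $(\log N)^{-2\theta}$, even for smooth linear functionals.

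2020 *Mathematics Subject Classification.* 35R11, 35R30, 62F15, 62G20.

*Key words and phrases.* Inverse problem, subdiffusion, unknown history, Bernstein–von Mises theorem, zero Fisher information, Gaussian priors.

## 1. Introduction

This paper concerns uncertainty quantification for the potential in a subdiffusion equation. Kow and Wang [KW25] proved that posterior distributions arising from Gaussian priors are consistent in this problem. They named a Bernstein–von Mises (BvM) theorem as the final goal, and asked whether one can hold for a nonlocal equation.

We show that it does, and that its form depends on a feature which local equations do not have. A fractional derivative remembers the entire past of the solution. The usual initial condition says that the system was at rest in a known state at all negative times. In an experiment, however, the process has often been running for an unknown time when measurements begin; this is the ageing problem of anomalous diffusion [SBM13]. We therefore treat the past both as known and as unknown. Under the assumptions of Section 2, the rates for smooth linear functionals of the potential are as follows.

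| Past | Source | Rate | Result |
|---|---|---|---|
| known, at rest | smooth or switched | $N^{-1/2}$ | BvM theorem, sharp constant |
| unknown | switched on like $(t-\tau)_+^\kappa$ | $N^{-1/2}(\log N)^{2\theta+\kappa+1/2}$ | BvM theorem, sharp constant |
| unknown, bounded | steady | no better than $(\log N)^{-2\theta}$ | lower bound |

The second line is the main result. There, a change of the past can imitate a change of the potential to any accuracy. The efficient information is thus zero, and the usual BvM theory does not apply. The posterior is nevertheless asymptotically Gaussian and calibrated, with a variance that does not depend on the prior.

### 1.1. Mathematical setup

Let $\mathcal O\subset\mathbb R^d$, $d\le3$, be a bounded smooth domain. Let $\mathcal O_T=(0,T)\times\mathcal O$ and fix $0<\theta<1$. We write the state at negative times as $u(-s,x)=u_0(x)+\eta(s,x)$ and call $\eta$ *the past*. For positive times we obtain the initial-boundary value problem (IBVP)

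$$
\partial_t^\theta(u-u_0)-\Delta u+fu=h+\mathcal K\eta\ \text{ in }\mathcal O_T,\qquad u=g\ \text{ on }(0,T)\times\partial\mathcal O. \tag{1.1}
$$

Here $\partial_t^\theta$ is the Riemann–Liouville derivative and

$$
\mathcal K\eta(t,x)=\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty\frac{\eta(s,x)}{(t+s)^{1+\theta}}\,ds .
$$

The model of [KW25] is the case $\eta=0$. The past need not solve any equation, so unknown earlier forcing is allowed.

### 1.2. Notations

We write $\lesssim$ for inequalities up to a constant independent of $N$, and $\lessapprox$ if a power of $\log N$ is also allowed. The $L^2(\mathcal O)$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The Fourier transform is $\hat q(\xi)=\int e^{-i\xi t}q(t)\,dt$. For $a\ge0$ we put $p_a(t)=t^a1_{t>0}/\Gamma(1+a)$, so that $\hat p_a(\xi)=(i\xi)^{-1-a}$ away from $\xi=0$. The space $C_0(\Omega)$ consists of the continuous functions vanishing outside $\Omega$. Entropy means the logarithm of a covering number.

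**Organization of the paper.** Section 2 contains the model and the theorems. Section 3 treats the IBVP. Section 4 determines how well the past can imitate a change of the potential. The theorems are proved in Section 5, and Section 6 concludes.

## 2. Measurement model and theorems

### 2.1. The fractional derivative and the past

Let $J^\theta q(t)=\Gamma(\theta)^{-1}\int_0^t(t-s)^{\theta-1}q(s)\,ds$ and $\partial_t^\theta=\partial_tJ^{1-\theta}$. Splitting the Marchaud derivative at time $0$ gives

$$
\frac{\theta}{\Gamma(1-\theta)}\int_{-\infty}^t\frac{u(t)-u(s)}{(t-s)^{1+\theta}}\,ds=\partial_t^\theta(u-u_0)(t)-\mathcal K\eta(t),
$$

which explains (1.1). All pasts belong to $C([0,\infty]\times\overline{\mathcal O})$.

The function $\mathcal K\eta$ is holomorphic in $t\in\mathbb C\setminus(-\infty,0]$. For $|\arg t|\le\beta<\pi$ we have $|t+s|\ge\cos(\beta/2)(|t|+s)$. Hence

$$
\|\mathcal K\eta(t)\|_X\le C_\beta|t|^{-\theta}\sup_s\|\eta(s)\|_X,\qquad X=L^\infty(\mathcal O)\text{ or }H^j(\mathcal O). \tag{2.1}
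$$

### 2.2. Precise formulation of the IBVP

The known data are $u_0\in C^\infty(\overline{\mathcal O})$, $g\in C^\infty(\overline{\mathcal O_T})$ and

$$
h(t,x)=h_0(t,x)+p_\kappa(t-\tau)h_1(x),\qquad h_0\in C^\infty(\overline{\mathcal O_T}),\quad h_1\in C_c^\infty(\mathcal O).
$$

Here $0<\tau<T$ and $\kappa\ge0$. The value $\kappa=0$ describes an abrupt switch. We set

$$
a=\theta+\kappa,\qquad \nu=2a+2\theta+1=4\theta+2\kappa+1 .
$$

Fix $M_0>1$. For continuous $0\le f\le M_0$ let $A_f=-\Delta+f$, with domain $H^2\cap H^1_0(\mathcal O)$. The solution operator for zero initial and boundary data is $S_fq(t)=\int_0^tP_f(t-s)q(s)\,ds$, where

$$
P_f(t)=t^{\theta-1}E_{\theta,\theta}(-t^\theta A_f)=\theta t^{\theta-1}\int_0^\infty zM_\theta(z)e^{-zt^\theta A_f}\,dz. \tag{2.2}
$$

Here $E_{\theta,\beta}$ is the Mittag-Leffler function, and the Mainardi function $M_\theta$ is a probability density with mean $1/\Gamma(1+\theta)$. The Laplace transform of $P_f$ is $(z^\theta+A_f)^{-1}$. See [Jin21] for these facts. The solution of (1.1) is understood in the mild sense:

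$$
u_{f,\eta}=g+S_f\big[h+\Delta g-fg-\partial_t^\theta(g-u_0)+\mathcal K\eta\big]. \tag{2.3}
$$

It is bounded and continuous on $\mathcal O_T$ by Lemma 3.1.

### 2.3. The statistical model

Following [KW25], we write $f=\Phi\circ F$. The link function $\Phi:\mathbb R\to(0,M_0)$ is smooth with bounded derivatives of all orders, $\Phi'>0$ and $\Phi(0)=1$. Fix a nonzero $\chi\in C_c^\infty(\mathcal O)$ and put $\Omega=\{\chi\ne0\}$. The parameter and the forward map are

$$
w=(F,\eta)\in\mathcal X:=C_0(\Omega)\times C([0,\infty]\times\overline{\mathcal O}),\qquad \mathcal G(w)=u_{\Phi\circ F,\eta}.
$$

Let $\mu$ be the uniform distribution on $\mathcal O_T$, with $L^2$ norm $\|\cdot\|_\mu$. We observe $(Y_i,Z_i)_{i\le N}$, where

$$
Y_i=\mathcal G(w)(Z_i)+\sigma W_i,\qquad Z_i\sim\mu,\quad W_i\sim\mathcal N(0,1),
$$

all $Z_i,W_i$ are independent, and $\sigma>0$ is known. The law of the data is $\mathbb P_w^N$. The ground truth is $w_0=(F_0,\eta_0)$, and we write $f_0=\Phi\circ F_0$ and $u^\dagger=\mathcal G(w_0)$. Stochastic limits refer to $\mathbb P^N_{w_0}$.

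**Assumption 2.1 (the potential).** Under the prior, $F=N^{-b}\chi\mathcal M$ with $0\le b\le1/40$. Here $\mathcal M$ is the Whittle–Matérn field on $\mathbb R^d$ with covariance operator $(1-\Delta)^{-\alpha}$, for an integer $\alpha\ge30$. The truth satisfies $F_0\in H^{2\alpha+2}(\mathbb R^d)$, and $\chi=1$ on $\operatorname{supp}F_0$.

The choice $b=d/(4\alpha+4+2d)$ is the rescaled Whittle–Matérn prior of [KW25]. The choice $b=0$ gives a prior independent of $N$. The reproducing kernel Hilbert space (RKHS) of $\chi\mathcal M$ is $\mathcal H_1=\chi H^\alpha(\mathbb R^d)$. It contains every $H^\alpha$ function with compact support in $\Omega$. The covariance operator $\chi(1-\Delta)^{-\alpha}\chi$ maps $(1-\Delta)^\alpha F_0$ to $F_0$, so

$$
\langle F_0,v\rangle_{\mathcal H_1}=\langle(1-\Delta)^\alpha F_0,v\rangle,\qquad v\in\mathcal H_1. \tag{2.4}
$$

**Assumption 2.2 (the past).** Under the prior, $\eta$ is a centred Gaussian element of $C([0,\infty]\times\overline{\mathcal O})$, independent of $F$, with a law that does not depend on $N$. Its RKHS $\mathcal H_2$ contains $\eta_0$ and embeds continuously into $L^\infty(0,\infty;H^{31}(\mathcal O))$. Moreover, for some integer $k$,

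$$
\|\eta\|_{\mathcal H_2}\lesssim\max_{j\le k}\ \sup_{s>0}\ (s+s^{-1})^k\|(s\partial_s)^j\eta(s)\|_{H^k(\mathcal O)} \tag{2.5}
$$

for every smooth $\eta$ for which the right-hand side is finite.

**Example 2.3.** Take $\eta(s,x)=\mathcal M'(s/(1+s),x)$, where the covariance of $\mathcal M'$ is a product of two Whittle–Matérn covariances with RKHS $H^{\alpha'}(0,1;H^{\alpha+1}(\mathcal O))$. Any $\alpha'>1/2$ is allowed.

We denote the prior of $w$ by $\Pi_N$, put $\mathcal H=\mathcal H_1\times\mathcal H_2$, and consider two settings. Assumption 2.1 is part of both.

**(K) Known past.** Here $\eta=\eta_0=0$ and $\mathcal H_2=\{0\}$. For some $t_*\in(0,T)$, the function $u^\dagger(t_*,\cdot)$ has no zero in $\overline\Omega$.

**(U) Unknown past.** Assumption 2.2 holds, and $h_1$ has no zero in $\overline\Omega$.

In (K) one may take $h_1=0$. Its nonvanishing condition holds under the positivity hypotheses of [KW25], by (3.12) of that paper. In (U) no sign condition on the solution is needed.

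### 2.4. Main results

Let $H^{-4}(\Omega)$ be the dual of $H_0^4(\Omega)$.

**Definition 2.4.** Let $\mathbb V$ be a positive definite quadratic form on $C_c^\infty(\Omega)$. The *BvM theorem holds with rate $s_N$ and variance $\mathbb V$* if $\mathbb V$ is the variance form of a centred Gaussian measure $\mathcal N_{\mathbb V}$ on $H^{-4}(\Omega)$, and there are random centrings $\hat f_N$ such that:

(i) $s_N^{-1}(\hat f_N-f_0)$ converges in law to $\mathcal N_{\mathbb V}$ in $H^{-4}(\Omega)$;

(ii) the posterior law of $s_N^{-1}(f-\hat f_N)$ converges to $\mathcal N_{\mathbb V}$ in probability, in the bounded Lipschitz metric over $H^{-4}(\Omega)$.

As usual, the centring may depend on $w_0$. For nonzero $\psi\in C_c^\infty(\Omega)$, property (ii) shows that the posterior $\beta$-quantile of $\langle f,\psi\rangle$ is

$$
\langle\hat f_N,\psi\rangle+s_N\big(z_\beta\mathbb V(\psi)^{1/2}+o_P(1)\big),
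$$

where $z_\beta$ is the standard normal quantile. By (i), equal-tailed credible intervals then have their nominal coverage in the limit. Also, the posterior median is asymptotically normal around $\langle f_0,\psi\rangle$ with variance $s_N^2\mathbb V(\psi)$.

#### 2.4.1. Known past

**Theorem 2.5.** *In setting (K), the BvM theorem holds with*

$$
s_N=N^{-1/2},\qquad \mathbb V(\psi)=\sigma^2\sup_{0\neq\phi\in C_c^\infty(\Omega)}\frac{\langle\phi,\psi\rangle^2}{\|S_{f_0}[\phi u^\dagger]\|_\mu^2}.
$$

#### 2.4.2. Unknown past

**Theorem 2.6.** *In setting (U), the efficient Fisher information for the potential vanishes:*

$$
\inf_{\eta\in\mathcal H_2}\|S_{f_0}[\mathcal K\eta-\phi u^\dagger]\|_\mu=0\qquad\text{for all }\phi\in C_c^\infty(\Omega). \tag{2.6}
$$

*The BvM theorem holds with*

$$
s_N=\frac{(\log N)^{\nu/2}}{\sqrt N},\qquad
\mathbb V(\psi)=\frac{\pi\nu\,\sigma^2\,T|\mathcal O|}{\big(2\pi\tau\sqrt{1-\tau/T}\big)^{\nu}}\int_\Omega\frac{\psi^2}{h_1^2}\,dx .
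$$

The limit is a multiple of spatial white noise divided by $h_1$. It does not depend on $f_0$, $\eta_0$, $u_0$, $g$, $h_0$ or the priors. For every $\theta$ and $\kappa$, its variance is smallest at $\tau=2T/3$.

#### 2.4.3. Lower bounds

From now on, $s_N$ and $\mathbb V$ are those of the setting under consideration. Infima over $\hat\Psi$ run over all estimators.

**Theorem 2.7.** *In both settings, for every $\psi\in C_c^\infty(\Omega)$ and $\epsilon>0$,*

$$
\liminf_{N\to\infty}\ \inf_{\hat\Psi}\ \sup_{\|w-w_0\|_{\mathcal H}\le\epsilon}s_N^{-2}\,\mathbb E_w^N\big(\hat\Psi-\langle\Phi\circ F,\psi\rangle\big)^2\ \ge\ \mathbb V(\psi).
$$

Without a switch the problem can be much harder. The next theorem involves no prior, and its neighbourhoods of the past are taken in the supremum norm.

**Theorem 2.8.** *Let $g$ and $h$ be independent of $t$, and let $f_0\in C^1(\overline{\mathcal O})$ take values in $(0,M_0)$. Let $\bar u$ solve $-\Delta\bar u+f_0\bar u=h$ with boundary values $g$, and put $\eta_0=\bar u-u_0$. For every nonzero $\psi\in C_c^\infty(\mathcal O)$ and every small $\epsilon>0$ there is $c>0$ such that*

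$$
\liminf_{N\to\infty}\ \inf_{\hat\Psi}\ \sup_{f,\eta}\ \mathbb P^N_{f,\eta}\Big(|\hat\Psi-\langle f,\psi\rangle|\ge c(\log N)^{-2\theta}\Big)\ge\frac12 .
$$

*The supremum is over $f=f_0+z\psi$ with $|z|\le\epsilon$, and over $\|\eta-\eta_0\|_\infty\le\epsilon$.*

### 2.5. Related results and remarks

For nonlocal equations, posterior contraction is studied in [KW25], in [LZJ26] for the initial state of a semilinear subdiffusion equation, and in [KNR25] for the fractional Calderón problem. BvM theorems are known for several local equations [Nic20, MNP21, Nic24, MMV26, GW26]. They hold at the parametric rate and rely on nondegenerate information, as do the general semiparametric theorems in [BK12, Cas12]. We know of no earlier BvM theorem for a time-fractional equation, or for a coefficient of a PDE whose efficient information vanishes.

The idea of separating an unknown history from the coefficients by a delayed, non-analytic source appears in Janno [Jan24]. He proves uniqueness for noiseless data by analytic continuation. Theorem 2.6 gives the exact statistical cost of this separation. The identity (2.6) is in the spirit of Bucur's theorem on the density of Caputo-stationary functions [Buc17].

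Several other ideas have earlier sources. BvM theorems in weak norms go back to [CN13]. Logarithmically growing variances with negligible bias are familiar from the estimation of analytic functions [GLT96]. Gaussian approximations of posteriors in total variation are studied in [Spo23].

In [KW25], limited regularity is regarded as the obstacle to fast rates. When the past is unknown, a singularity in time is what carries the information, and a smoother switch gives a slower rate.

## 3. Properties of the IBVP

For $r\in C^1[0,T]$ with $r(T)=0$, put

$$
\partial_-^\theta r(t)=-\frac1{\Gamma(1-\theta)}\int_t^T(s-t)^{-\theta}r'(s)\,ds .
$$

Let $\lambda_1>0$ be the first Dirichlet eigenvalue of $-\Delta$. Functions of $t\in(0,T)$ are extended by zero.

**Lemma 3.1.** *The following hold uniformly in $0\le f,f'\le M_0$.*

*(i) $\|S_fq(t)\|\le (J^\theta\|q\|)(t)$. If $|q|\le t^{-\theta}$, then $S_fq$ is continuous on $\mathcal O_T$ and bounded by $\Gamma(1-\theta)$.*

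*(ii) $S_f-S_{f'}=-S_f(f-f')S_{f'}$.*

*(iii) For $q\in L^2(\mathcal O_T)$ we have $\|S_fq\|_{L^2(\mathcal O_T)}\lesssim\|q\|_{L^2(0,T;H^{-1})}$ and*

$$
\|S_fq\|^2_{L^2(\mathcal O_T)}\le\frac1{2\pi}\int_{\mathbb R}\frac{\|\hat q(\xi)\|^2}{|\xi|^{2\theta}+\lambda_1^2}\,d\xi. \tag{3.1}
$$

*(iv) For $q\in L^1(0,T;L^2)$, $\varphi\in H^2\cap H_0^1$ and $r$ as above,*

$$
\int_{\mathcal O_T}(S_fq)\,\big(\varphi\,\partial_-^\theta r+r\,A_f\varphi\big)=\int_{\mathcal O_T}q\,r\varphi. \tag{3.2}
$$

*Proof.* The semigroup $e^{-tA_f}$ is contractive on $L^2$ and on $L^\infty$. By (2.2), $P_f(t)$ has norm at most $t^{\theta-1}/\Gamma(\theta)$ on both spaces. It maps $L^\infty$ into $C(\overline{\mathcal O})$ and is norm continuous in $t>0$. This gives (i).

Part (ii) is the resolvent identity for the Laplace transforms. Part (iii) follows from Plancherel's theorem, the inequality $|(i\xi)^\theta+\lambda|^2\ge|\xi|^{2\theta}+\lambda^2$ for $\lambda>0$, and $\|A_f^{-1}q\|\lesssim\|q\|_{H^{-1}}$.

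For (iv), the Laplace transform gives $\langle S_fq,\varphi\rangle=J^\theta(\langle q,\varphi\rangle-\langle S_fq,A_f\varphi\rangle)$. Multiply by $\partial_-^\theta r$ and integrate. The adjoint of $J^\theta$ maps $\partial_-^\theta r$ to $r$, which yields (3.2). □

We have $\partial_t^\theta(g-u_0)=(g(0)-u_0)t^{-\theta}/\Gamma(1-\theta)+J^{1-\theta}\partial_tg$. Therefore (2.1), (2.3) and Lemma 3.1 imply

$$
\|u_{f,\eta}\|_\infty\lesssim1+\|\eta\|_\infty,\qquad
u_{f,\eta}-u_{f',\eta'}=S_f\big[\mathcal K(\eta-\eta')-(f-f')u_{f',\eta'}\big]. \tag{3.3}
$$

**Lemma 3.2.** *We have $u^\dagger=u^{\rm reg}+u^{\rm sw}$, where $u^{\rm sw}=0$ for $t\le\tau$ and, for all $j\ge0$,*

$$
\|(t\partial_t)^ju^{\rm reg}(t)\|+t^\theta\|(t\partial_t)^ju^{\rm reg}(t)\|_{H^2}\le C_j\qquad(0<t\le T),
$$

$$
\|\partial_t^ju^{\rm sw}(t)\|_{H^2}\le C_j(t-\tau)^{a-j}\qquad(\tau<t\le T).
$$

*Moreover, $u^{\rm sw}(\tau+s)/p_a(s)\to h_1$ in $H^2(\mathcal O)$ as $s\downarrow0$.*

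*Proof.* The function $E_{\theta,\beta}(-z)$ is bounded in a sector around the positive axis. By Cauchy's estimates, each $(z\partial_z)^jE_{\theta,\beta}(-z)$ is bounded for $z\ge0$. Let $u^{\rm sw}=S_{f_0}[p_\kappa(\cdot-\tau)h_1]$, that is,

$$
u^{\rm sw}(\tau+s)=s^aE_{\theta,1+a}(-s^\theta A_{f_0})h_1,\qquad s>0 .
$$

Its properties follow from the spectral theorem, since $h_1$ lies in the domain of $A_{f_0}$.

The remaining part is $u^{\rm reg}=g+v$ with $v=S_{f_0}q$, where $\|(t\partial_t)^jq\|\le C_jt^{-\theta}$. Also $\|(t\partial_t)^jP_{f_0}\|_{L^2\to L^2}\le C_jt^{\theta-1}$. The substitution $s=tz$ in a convolution gives

$$
t\partial_t(P*q)=(P+t\partial_tP)*q+P*(t\partial_tq).
$$

Hence $\|(t\partial_t)^jv\|\le C_j$, and then $\|(t\partial_t)^jJ^{1-\theta}v\|\le C_jt^{1-\theta}$. The $H^2$ bound follows from $A_{f_0}v=q-\partial_tJ^{1-\theta}v$. □

For $v=(v_1,v_2)\in\mathcal X$, define the linearization and its remainder by

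$$
\mathbb Iv=S_{f_0}\big[\mathcal Kv_2-\Phi'(F_0)v_1u^\dagger\big],\qquad \mathcal G^\circ(w)=u^\dagger+\mathbb I(w-w_0),\qquad R_w=\mathcal G(w)-\mathcal G^\circ(w).
$$

The operator $\mathbb I$ is bounded from $\mathcal X$ to the bounded continuous functions on $\mathcal O_T$.

**Lemma 3.3.** *We have $\|R_w\|_\infty\lesssim\|F-F_0\|_\infty(1+\|w\|_{\mathcal X})$ and*

$$
\|R_w\|_\mu\lesssim\|F-F_0\|_\infty\Big(\|F-F_0\|_\infty+\min\big\{\|\mathcal G(w)-u^\dagger\|_\mu,\|\mathcal G^\circ(w)-u^\dagger\|_\mu\big\}\Big).
$$

*Proof.* Put $q=\mathcal K(\eta-\eta_0)-(f-f_0)u^\dagger$. Then $\mathcal G(w)-u^\dagger=S_fq$ by (3.3). Taylor's formula for $\Phi$ gives $\|S_{f_0}q-\mathbb I(w-w_0)\|_\infty\lesssim\|F-F_0\|_\infty^2$. Finally,

$$
S_fq-S_{f_0}q=-S_{f_0}[(f-f_0)S_fq]=-S_f[(f-f_0)S_{f_0}q],
$$

and Lemma 3.1 applies. □

## 4. Estimates on the inverse problem

### 4.1. A conformal time variable

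Put $\mathsf t(y)=T/\cosh^2y$. This function maps the strip $|\operatorname{Im}y|<\pi/2$ onto $\mathbb C\setminus(-\infty,0]$, identifying only $y$ and $-y$. It maps the real line onto $(0,T]$. Let $\mathsf y:(0,T]\to(-\infty,0]$ be its increasing inverse, and let $y_0=\mathsf y(\tau)$. Then

$$
\partial_y=-2\tanh y\cdot t\partial_t,\qquad \mathsf t'(y_0)=2\tau\sqrt{1-\tau/T}.
$$

In the variable $y$, the past can produce a frequency $\xi$ at a cost of about $e^{\pi|\xi|/2}$. This cost equals $\sqrt N$ at the frequency $B$ below, and $\Lambda$ is the corresponding frequency in $t$ near $\tau$:

$$
B=\frac{\log N}{\pi},\qquad \Lambda=\frac B{\mathsf t'(y_0)} .
$$

In setting (U) we have

$$
Ns_N^2\,\mathbb V(\psi)=\pi\nu\,\sigma^2T|\mathcal O|\,\Lambda^\nu\|\psi/h_1\|^2. \tag{4.1}
$$

We also use $\mathsf d(y)=\min\{1,|y-y_0|,|y+y_0|\}$. Since $\mathsf t$ is bounded and Lipschitz on $\mathbb R$, we have $\mathsf d(y)\gtrsim|\mathsf t(y)-\tau|$.

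### 4.2. Filtering out the past

Call a real Schwartz function $\omega$ *admissible* if $\hat\omega\in C_c^\infty(\{|\xi|>1\})$ and $\int\omega p_a=1$. Put $[\omega]^2=(2\pi)^{-1}\int|\xi|^{2\theta}|\hat\omega|^2d\xi$. By Parseval's identity, the Cauchy–Schwarz inequality and density,

$$
\inf_{\omega\text{ admissible}}[\omega]^2=\Big(\frac1{2\pi}\int_{|\xi|>1}|\xi|^{-2-2a-2\theta}d\xi\Big)^{-1}=\pi\nu. \tag{4.2}
$$

**Lemma 4.1.** *For each admissible $\omega$ there are $r_N\in C^1[0,T]$ with $r_N(T)=0$ such that:*

*(i) $\big\|\int_0^Tr_N\,\mathcal K\eta\,dt\big\|_\infty\lesssim N^{-1/2}\|\eta\|_\infty$ for all $\eta$;*

*(ii) $U_N:=\int_0^Tr_Nu^\dagger dt\to h_1$ in $H^2(\mathcal O)$;*

*(iii) $\|r_N\|_{L^2}^2=o(\Lambda^\nu)$ and $\limsup\Lambda^{-\nu}\|\partial_-^\theta r_N\|_{L^2(0,T)}^2\le[\omega]^2$.*

*Proof.* Let $m(t)=t^2(T-t)^2/(\tau^2(T-\tau)^2)$ and

$$
r_N(t)=\Lambda^{1+a}m(t)\Big[\omega\big(B(\mathsf y(t)-y_0)\big)-\omega\big(B(-\mathsf y(t)-y_0)\big)\Big].
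$$

Changing variables on each half-line gives

$$
\int_0^Tr_Nq\,dt=\Lambda^{1+a}\int_{\mathbb R}\omega(B(y-y_0))\,G_q(y)\,dy,\qquad G_q=\mathsf t'\cdot(mq)\circ\mathsf t .
$$

The support of $\hat\omega$ lies in $\{|\xi|\ge c\}$ for some $c>1$. By Parseval's identity, for $X=L^\infty$ or $H^2$,

$$
\Big\|\int_0^Tr_Nq\,dt\Big\|_X\lesssim\Lambda^{1+a}\sup_{|\xi|\ge cB}\|\hat G_q(\xi)\|_X. \tag{4.3}
$$

Choose $\beta<\pi/2$ with $c\beta>\pi/2$. On the strip $|\operatorname{Im}y|\le\beta$ we have $|\arg\mathsf t|\le2\beta$ and $|\mathsf t'|\lesssim|\mathsf t|\lesssim e^{-2|\operatorname{Re}y|}$. By (2.1) and a contour shift, $\|\hat G_{\mathcal K\eta}(\xi)\|_\infty\lesssim e^{-\beta|\xi|}\|\eta\|_\infty$. Since $e^{-c\beta B}=N^{-c\beta/\pi}$, (4.3) proves (i).

Next put $\omega_N(s)=\Lambda^{-1-a}r_N(\tau+s/\Lambda)$. The functions $m$, $m'$ and $m\mathsf y'$ are bounded and vanish at $0$ and $T$. Hence $\omega_N\in C^1(\mathbb R)$. The lower bound on $\mathsf d$ gives

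$$
|\omega_N(s)|+|\omega_N'(s)|\le C_j(1+|s|)^{-j}\qquad\text{for every }j .
$$

Also $\omega_N\to\omega$ and $\omega_N'\to\omega'$ pointwise, so $\omega_N\to\omega$ in $H^1(\mathbb R)$. On the whole line, $\partial_-^\theta$ has the Fourier multiplier $(-i\xi)^\theta$. Scaling now gives (iii).

By Lemma 3.2, $G_{u^{\rm reg}}$ is an $H^2$-valued Schwartz function. So (4.3) shows that $\int r_Nu^{\rm reg}dt\to0$ in $H^2$. By the same lemma and dominated convergence,

$$
\int r_Nu^{\rm sw}dt=\int\omega_N(s)\,\Lambda^au^{\rm sw}(\tau+s/\Lambda)\,ds\to h_1\int\omega p_a=h_1\quad\text{in }H^2 .
$$

This proves (ii). □

**Proposition 4.2.** *Assume (K) or (U), and let $N$ be large. For every $\psi\in H^2(\mathbb R^d)$ and every continuous $0\le f\le M_0$ there is $\gamma\in L^2(\mu)$ with $\|\gamma\|_\mu\lesssim\sqrt Ns_N\|\psi\|_{H^2}$ and*

$$
\Big|\langle\phi,\psi\rangle-\big\langle S_f[\mathcal K\eta-\phi u^\dagger],\gamma\big\rangle_\mu\Big|\lesssim N^{-1/2}\|\psi\|_{H^2}\|\eta\|_\infty \tag{4.4}
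$$

*for all $\phi\in C_0(\Omega)$ and all $\eta$, where $\eta=0$ in (K). The constants do not depend on $f$ or $\psi$. Consequently,*

$$
\|\phi\|_{H^{-2}(\mathbb R^d)}\lesssim\sqrt Ns_N\,\|S_f[\mathcal K\eta-\phi u^\dagger]\|_\mu+N^{-1/2}\|\eta\|_\infty. \tag{4.5}
$$

*For $f=f_0$ and fixed $\psi\in C_c^\infty(\Omega)$ and $\epsilon>0$, one can also arrange, with constants depending on $\epsilon$, that*

$$
\limsup_{N\to\infty}\frac{\sigma^2\|\gamma\|_\mu^2}{Ns_N^2}\le(1+\epsilon)\mathbb V(\psi). \tag{4.6}
$$

*Proof.* In (U), let $r=r_N$. In (K), let $r\in C_c^\infty(0,T)$ be a fixed probability density concentrated near $t_*$. In both cases $U=\int ru^\dagger dt$ is bounded in $H^2$, and $|U|$ is bounded below on a fixed neighbourhood of $\overline\Omega$ in $\mathcal O$. Take a smooth cutoff $\tilde\chi$ supported in that neighbourhood and equal to $1$ on $\overline\Omega$. Set

$$
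\varphi=\tilde\chi\psi/U,\qquad \gamma=-T|\mathcal O|\big(\varphi\,\partial_-^\theta r+rA_f\varphi\big).
$$

Since $d\le3$, the space $H^2$ is an algebra contained in $W^{1,4}$. Thus $\|\varphi\|_{H^2}\lesssim\|\psi\|_{H^2}$. The bound on $\gamma$ is then immediate in (K) and follows from Lemma 4.1(iii) in (U). By (3.2), the expression inside the absolute value in (4.4) equals $\langle\varphi,\int r\,\mathcal K\eta\,dt\rangle$. It vanishes in (K), and Lemma 4.1(i) bounds it in (U). Duality gives (4.5).

In (U), for $\psi\in C_c^\infty(\Omega)$ we have $\varphi\to\psi/h_1$ in $L^2$. Therefore

$$
\limsup\Lambda^{-\nu}\|\gamma\|_\mu^2\le T|\mathcal O|\,[\omega]^2\|\psi/h_1\|^2 .
$$

Now (4.6) follows from (4.1) and (4.2).

In (K), (4.4) says that $-S_{f_0}[\phi u^\dagger]\mapsto\langle\phi,\psi\rangle$ is a bounded functional on a subspace of $L^2(\mu)$. Replace $\gamma$ by its Riesz representer in the closure of that subspace. Since $C_c^\infty(\Omega)$ is dense in $C_0(\Omega)$, we get $\sigma^2\|\gamma\|_\mu^2=\mathbb V(\psi)$. □

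In particular, in both settings $\mathbb V$ is a positive definite quadratic form with $\mathbb V(\psi)\lesssim\|\psi\|_{H^2}^2$.

### 4.3. A past that imitates the potential

We now show that the constant in (4.6) cannot be improved. Let $k$ be as in (2.5), and put $n=k+2$.

**Lemma 4.3.** *Let $\pi/2<\beta<\pi$. Let $G$ be an even holomorphic $L^2(\mathcal O)$-valued function on $|\operatorname{Im}y|<\beta$, real on the real axis, with $\|G(y)\|\le Me^{-4n|\operatorname{Re}y|}$. Then there is a smooth real $L^2(\mathcal O)$-valued function $\eta$ on $(0,\infty)$ such that*

$$
\mathcal K\eta(\mathsf t(y))=\cosh^{2n}(y)\,G(y)\quad(y\in\mathbb R),\qquad \|(s\partial_s)^j\eta(s)\|\lesssim M(s+s^{-1})^{-k}\quad(j\le k).
$$

*Proof.* Since $G$ is even, $G=G_*\circ\mathsf t$ with $G_*$ holomorphic on $\mathbb C\setminus(-\infty,0]$. The operator $t\partial_t=-\frac12\coth y\,\partial_y$ preserves even holomorphic functions on the strip of half-width $\beta$. By Cauchy's estimates,

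$$
\|(t\partial_t)^jG_*(\mathsf t(y))\|\le C_jMe^{-4n|\operatorname{Re}y|},\qquad|\operatorname{Im}y|<\pi/2 .
$$

We have $|\mathsf t(y)|\ge Te^{-2|\operatorname{Re}y|}$. So $q(t)=(T/t)^nG_*(t)$ satisfies

$$
\|(t\partial_t)^jq(t)\|\le C_jM\min(|t|,|t|^{-1})^n
$$

on the whole slit plane. Consider its Mellin transform $\tilde q(z)=\int_0^\infty t^{z-1}q(t)\,dt$. Integrate by parts, and rotate the ray of integration towards $\arg t=\pm\pi$. This gives

$$
\|\tilde q(z)\|\le C_jM(1+|z|)^{-j}e^{-\pi|\operatorname{Im}z|},\qquad|\operatorname{Re}z|\le k+1 .
$$

For $0<\operatorname{Re}z<1+\theta$, the beta integral yields

$$
\mathcal K[s^{\theta-z}](t)=\mathfrak m(z)t^{-z},\qquad \mathfrak m(z)=\frac{\sin\pi\theta}{\pi}\,\Gamma(z)\Gamma(1+\theta-z).
$$

The function $1/\mathfrak m$ is entire, and by Stirling's formula it is $O(e^{\pi|\operatorname{Im}z|})$ on vertical strips. Define

$$
\eta(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=\theta}\frac{\tilde q(z)}{\mathfrak m(z)}\,s^{\theta-z}\,dz .
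$$

This function is real by symmetry. Fubini's theorem and Mellin inversion give $\mathcal K\eta=q$. Moving the line to $\operatorname{Re}z=\theta\pm k$ gives the stated bounds. □

**Proposition 4.4.** *Assume (U). Let $\phi\in C_c^\infty(\Omega)$ and $0<\epsilon<1/4$. There are $\eta_N\in\mathcal H_2$ with $\|\eta_N\|^2_{\mathcal H_2}\le N^{1-\epsilon^2+o(1)}$ and*

$$
\limsup_{N\to\infty}\Lambda^\nu\big\|S_{f_0}[\mathcal K\eta_N-\phi u^\dagger]\big\|_{L^2(\mathcal O_T)}^2\le\frac{\|\phi h_1\|^2}{\pi\nu(1-2\epsilon)^\nu}. \tag{4.7}
$$

*Proof.* Choose an even real Schwartz function $\rho$ with $0\le\hat\rho\le1$, such that $\hat\rho=1$ on $|\xi|\le1-2\epsilon$ and $\hat\rho=0$ on $|\xi|\ge1-\epsilon$. Choose an even $\zeta\in C_c^\infty(-2,2)$ with $\zeta=1$ on $[-1,1]$. Put

$$
q(y)=\zeta(y/\sqrt B)\,\phi\,u^\dagger(\mathsf t(y)),
$$

and split $q=q^{\rm reg}+q^{\rm sw}$ according to Lemma 3.2. Define

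$$
\mathcal Tq(y)=\int_{\mathbb R}B\rho(B(y-y'))\,\Xi(y,y')\,q(y')\,dy',\qquad \Xi(y,y')=e^{-(y-y')^2}\Big(\frac{\cosh y}{\cosh y'}\Big)^{2n}.
$$

**Step 1: Construction of the past.** The function $G=\cosh^{-2n}\cdot\,\mathcal Tq$ is even and entire. We have $|\rho(z)|\le e^{(1-\epsilon)|\operatorname{Im}z|}$. On horizontal strips, $|e^{-(y-y')^2}|\lesssim e^{-4n|\operatorname{Re}y|+4n|y'|}$. Also $q$ is bounded and supported in $|y'|\le2\sqrt B$. So Lemma 4.3 applies with $\beta=(1+\epsilon)\pi/2$ and

$$
M\lesssim B\exp\big((1-\epsilon^2)\pi B/2+8n\sqrt B\big)=N^{(1-\epsilon^2)/2+o(1)} .
$$

It gives $\eta$ with $\mathcal K\eta\circ\mathsf t=\mathcal Tq$.

We smooth $\eta$ in space by the Dirichlet heat semigroup: $\eta_N=e^{\varsigma\Delta}\eta$ with $\varsigma=B^{-2\nu}$. Since $\|e^{\varsigma\Delta}\|_{L^2\to H^k}\lesssim\varsigma^{-k/2}=N^{o(1)}$, (2.5) gives the bound on $\|\eta_N\|_{\mathcal H_2}$. Moreover, $\|1-e^{\varsigma\Delta}\|_{L^2\to H^{-1}}\lesssim\varsigma^{1/2}$, and $\mathcal Tq$ is uniformly bounded on $\mathbb R$ because $\Xi$ is bounded. By Lemma 3.1(iii),

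$$
\|S_{f_0}\mathcal K(\eta_N-\eta)\|_{L^2(\mathcal O_T)}^2=O(B^{-2\nu}).
$$

It therefore suffices to prove (4.7) for $\eta$.

**Step 2: The error is concentrated at the switch.** All derivatives of $\Xi$ are bounded on $\mathbb R^2$, and $\Xi(y,y)=1$. Also $\int\rho=1$, and all higher moments of $\rho$ vanish. By Taylor's formula, $\mathcal T$ and its transpose $\mathcal T^*$ reproduce any function with bounded derivatives up to a uniform error $O(B^{-j})$, for every $j$.

By Lemma 3.2 this applies to $q^{\rm reg}$. The cutoff $\zeta$ only affects times $t\lesssim e^{-2\sqrt B}$. Hence, in $L^2(\mathcal O_T)$ and for every $j$,

$$
\phi u^\dagger-\mathcal K\eta=e+O(B^{-j}),\qquad e(t):=(q^{\rm sw}-\mathcal Tq^{\rm sw})(\mathsf y(t)). \tag{4.8}
$$

Lemma 3.2 also gives $\|\partial_y^jq^{\rm sw}\|\le C_j\mathsf d^{a-j}$. Fix $j>a$ and $y\ne\pm y_0$. The function $y'\mapsto\Xi(y,y')q^{\rm sw}(y')$ differs from its Taylor polynomial of degree $j-1$ at $y$ by at most

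$$
C_j\,\mathsf d(y)^{a-j}|y-y'|^j .
$$

For $|y-y'|\le\mathsf d(y)/2$ this is Taylor's formula. For the other $y'$, the function and each term of the polynomial satisfy the bound separately.

We integrate this bound against the kernel when $B\mathsf d(y)\ge1$, and use $\|q^{\rm sw}\|\lesssim\mathsf d^a$ directly when $B\mathsf d(y)\le1$. The result is

$$
\|(q^{\rm sw}-\mathcal Tq^{\rm sw})(y)\|\le C_jB^{-a}(1+B\mathsf d(y))^{a-j}. \tag{4.9}
$$

Take $\chi_0\in C_c^\infty(-\infty,0)$ equal to $\mathsf t'$ near $y_0$. By (4.9), for every $j$,

$$
\int_0^Te\,dt=\int\chi_0\,(1-\mathcal T)q^{\rm sw}dy+O(B^{-j})=\int q^{\rm sw}(1-\mathcal T^*)\chi_0\,dy+O(B^{-j})=O(B^{-j}). \tag{4.10}
$$

**Step 3: Rescaling.** Let $e_N(s)=\Lambda^ae(\tau+s/\Lambda)$. By (4.9), $\|e_N(s)\|\le C_j(1+|s|)^{-j}$ for every $j$.

By Lemma 3.2, $\Lambda^aq^{\rm sw}(y_0+s/B)$ has norm at most $C|s|^a$ and converges locally uniformly to $p_a(s)\phi h_1$. Also $\mathsf y(\tau+s/\Lambda)=y_0+s/B+O(B^{-2})$ for fixed $s$. By dominated convergence,

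$$
e_N\to e_\infty=(p_a-\rho*p_a)\,\phi h_1
$$

pointwise, and hence in $L^1\cap L^2(\mathbb R;L^2(\mathcal O))$. Here $\hat e_\infty=(1-\hat\rho)(i\xi)^{-1-a}\phi h_1$.

From (3.1) and scaling,

$$
\Lambda^\nu\|S_{f_0}e\|^2_{L^2(\mathcal O_T)}\le\frac1{2\pi}\int\frac{\|\hat e_N(\xi)\|^2}{|\xi|^{2\theta}+\lambda_1^2\Lambda^{-2\theta}}\,d\xi .
$$

By (4.10) and the decay of $e_N$, we have $\|\hat e_N(\xi)\|\lesssim\Lambda^{-1}+|\xi|$. On $|\xi|\le1/2$ the integrand is therefore uniformly bounded, and it tends to zero almost everywhere. On $|\xi|>1/2$ we use the convergence in $L^2$. The limit of the right-hand side is at most

$$
\frac{\|\phi h_1\|^2}{2\pi}\int_{|\xi|>1-2\epsilon}|\xi|^{-1-\nu}d\xi=\frac{\|\phi h_1\|^2}{\pi\nu(1-2\epsilon)^\nu}.
$$

Together with (4.8), this proves (4.7). □

Proposition 4.4 implies (2.6).

## 5. Proof of theorems

We treat (K) and (U) together. We first replace the posterior by that of the linearized model, and then compute the latter.

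### 5.1. Gaussian approximation of the posterior

Let $\mathbb P^{\circ}_w$ be the law of the data when $\mathcal G$ is replaced by $\mathcal G^\circ$. Note that $\mathbb P^\circ_{w_0}=\mathbb P^N_{w_0}$. Let $\ell(w)$ and $\ell^\circ(w)$ be the log-likelihood ratios of $\mathbb P_w^N$ and $\mathbb P_w^\circ$ with respect to this law. The posterior is proportional to $e^\ell d\Pi_N$. We call the probability measure proportional to $e^{\ell^\circ}d\Pi_N$ the *linearized posterior*.

We use three known facts. In the first two, $X$ is a centred Gaussian element of a separable Banach space, with RKHS $\mathbb H$.

**(F1)** [LL99, Theorem 1.2] If the unit ball of $\mathbb H$ has $\delta$-entropy $\lesssim\delta^{-r}$ with $0<r<2$, then $-\log\Pr(\|X\|<\delta)\lesssim\delta^{-2r/(2-r)}$.

**(F2)** [vdVvZ08, Theorem 2.1] Suppose that $\|w_0\|_{\mathbb H}^2-\log\Pr(\|X\|<\delta)\le D$, where $D\ge1$. Then $\Pr(\|X-w_0\|<2\delta)\ge e^{-D}$. For each $D'>D$ there is a Borel set of probability at least $1-e^{-D'}$ whose $3\delta$-entropy is at most $6D'$.

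**(F3)** [GvdV17, Appendix D] Let two laws $P_0,P_1$ have Hellinger distance $\delta$. From $N$ independent observations one can test $P_0$ against the Hellinger ball of radius $\delta/2$ around $P_1$ with both errors at most $e^{-N\delta^2/8}$.

**Proposition 5.1.** *The total variation distance between the posterior and the linearized posterior tends to zero in probability. Both give mass $1-o_P(1)$ to $\{\|F-F_0\|_\infty\le N^{-0.27}\}$.*

*Proof.* Put $\delta_N=N^{-19/40}$ and $D_N=N^{1/20}\log N$.

**Step 1: The prior.** Let $\theta'=\theta+(1-\theta)/4$ and

$$
|w|=\|F\|_\infty+\sup_{0<t\le T}t^{\theta'}\|\mathcal K\eta(t)\| .
$$

Since $J^\theta t^{-\theta'}\in L^2(0,T)$, (3.3) and Lemma 3.1(i) give

$$
\|\mathcal G(w)-\mathcal G(w')\|_\mu+\|\mathcal G^\circ(w)-\mathcal G^\circ(w')\|_\mu\lesssim(1+\|\eta'\|_\infty)\,|w-w'|. \tag{5.1}
$$

We claim that the unit ball of $\mathcal H$ has $\delta$-entropy $\lesssim\delta^{-1/10}$ for $|\cdot|$. For $\mathcal H_1$ this follows from the usual bound $\delta^{-d/30}$ for Sobolev balls.

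For $\mathcal H_2$, (2.1) allows us to discard the times with $t^{\theta'-\theta}\le\delta$. The remaining times are covered by $O(\log\frac1\delta)$ intervals $[t_0/2,t_0]$. On each of them, expand $t_0^\theta\mathcal K\eta$ in powers of $(t-t_0)/(3t_0/4)$, a quantity of modulus at most $2/3$. By (2.1), the coefficients are bounded in $H^{31}(\mathcal O)$. It suffices to approximate the first $O(\log\frac1\delta)$ of them within $\delta$ in $L^2$. This gives the entropy bound $\delta^{-d/31}\log^2\frac1\delta$, and proves the claim.

We apply (F1) and (F2) in the completion of $\mathcal X$ for $|\cdot|$. The factor $N^{-b}$ only increases centred small ball probabilities, so

$$
-\log\Pi_N(|w|<\delta_N)\lesssim\delta_N^{-2/19}=N^{1/20}.
$$

The squared norm of $w_0$ in the RKHS of $\Pi_N$ is $O(N^{2b})=O(N^{1/20})$. Hence

$$
\Pi_N(|w-w_0|<2\delta_N)\ge e^{-CN^{1/20}}. \tag{5.2}
$$

The field $\chi\mathcal M$ lies in $H^{28}$ almost surely. By (F2) and Fernique's theorem there are sets $\Theta_N$ with $\Pi_N(\Theta_N^c)\le2e^{-2D_N}$, with $3\delta_N$-entropy $O(D_N)$, and on which $\|F\|_{H^{28}}+\|\eta\|_\infty\lesssim D_N^{1/2}$.

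**Step 2: Contraction.** This step applies to either model, and we write it for $\mathcal G$. On the ball in (5.2), (5.1) gives $\mathbb E|\ell(w)|\lesssim N\delta_N^2=N^{1/20}$. Apply Jensen's inequality to the prior conditioned on this ball, and then Markov's inequality. We obtain $\int e^\ell d\Pi_N\ge e^{-D_N}$ with probability tending to one. By Fubini's theorem, for jointly measurable data-dependent sets $\mathcal B$,

$$
\int\mathbb P_w^N(w\in\mathcal B)\,d\Pi_N(w)\lesssim e^{-2D_N}\quad\Longrightarrow\quad\text{the posterior mass of }\mathcal B\text{ is }o_P(1). \tag{5.3}
$$

The squared Hellinger distance between the laws of one observation is

$$
d_H^2(w,w')=2\int\Big(1-e^{-(\mathcal G(w)-\mathcal G(w'))^2/8\sigma^2}\Big)d\mu .
$$

By (5.1), $\Theta_N$ is covered by $e^{O(D_N)}$ Hellinger balls of radius $\epsilon_N=CD_N^{1/2}\delta_N$. Note that $N\epsilon_N^2/D_N\to\infty$. The maximum of the tests in (F3) gives a test of $w_0$ against $\{w\in\Theta_N:d_H(w,w_0)>4\epsilon_N\}$ with both errors at most $e^{-2D_N}$. Applying (5.3) on the event that the test accepts, we see that this set has posterior mass $o_P(1)$. So does $\Theta_N^c$.

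On $\Theta_N$ we have $\|\mathcal G(w)\|_\infty\lesssim D_N^{1/2}$. Since $1-e^{-x}\ge x/(1+x)$, the posterior concentrates on those $w\in\Theta_N$ for which

$$
\|\mathcal G(w)-u^\dagger\|_\mu\lesssim D_N^{1/2}\epsilon_N\lessapprox N^{-17/40}.
$$

For such $w$, (3.3) and (4.5) give $\|f-f_0\|_{H^{-2}}\lessapprox N^{-17/40}$. The chain rule gives $\|f-f_0\|_{H^{28}}\lesssim(1+\|F\|_{H^{28}})^{28}\lessapprox N^{28/40}$. By interpolation,

$$
\|f-f_0\|_\infty\lesssim\|f-f_0\|_{H^2}\le\|f-f_0\|_{H^{-2}}^{26/30}\|f-f_0\|_{H^{28}}^{4/30}\lessapprox N^{-11/40}.
$$

Since $\Phi^{-1}$ is Lipschitz near the range of $f_0$, the same bound holds for $\|F-F_0\|_\infty$. In the linearized model, the argument applies with $\Phi'(F_0)(F-F_0)$ in place of $f-f_0$.

Thus both posteriors concentrate on the set $\mathcal A_N$ of those $w\in\Theta_N$ for which $\|F-F_0\|_\infty$ and the minimum in Lemma 3.3 are both at most $N^{-0.27}$.

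**Step 3: Comparison of the likelihoods.** Fix $w\in\mathcal A_N$. By Lemma 3.3,

$$
\|R_w\|_\mu\lesssim N^{-0.54},\qquad\|R_w\|_\infty\lesssim N^{-0.27}D_N^{1/2}.
$$

Let $\Sigma=\sigma^{-2}\sum_iR_w(Z_i)^2$. By Bernstein's inequality, outside an event of probability $e^{-2D_N}$,

$$
\Sigma\lesssim N\|R_w\|_\mu^2+D_N\|R_w\|_\infty^2\lesssim N^{-0.08}.
$$

Given the design, $\ell(w)-\ell^\circ(w)$ has law $\mathcal N(\Sigma/2,\Sigma)$ under $\mathbb P^N_w$ and law $\mathcal N(-\Sigma/2,\Sigma)$ under $\mathbb P_w^\circ$. So under either law, for large $N$, with probability at least $1-3e^{-2D_N}$,

$$
|\ell(w)-\ell^\circ(w)|\le\Sigma/2+2\sqrt{\Sigma D_N}\le N^{-0.01}.
$$

By (5.3), both posteriors concentrate on $\{w\in\mathcal A_N:|\ell(w)-\ell^\circ(w)|\le N^{-0.01}\}$. After conditioning on this set, the ratio of their densities lies between $\exp(-2N^{-0.01})$ and $\exp(2N^{-0.01})$. This proves the proposition. □

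### 5.2. The linearized posterior

The RKHS norm of $\Pi_N$ is given by $\|v\|_N^2=N^{2b}\|v_1\|_{\mathcal H_1}^2+\|v_2\|_{\mathcal H_2}^2$. For functions on $\mathcal O_T$, put

$$
(\gamma,\gamma')=N\sigma^{-2}\langle\gamma,\gamma'\rangle_\mu,\qquad(\gamma,\gamma')_Z=\sigma^{-2}\sum_{i\le N}\gamma(Z_i)\gamma'(Z_i).
$$

On $\mathcal H$ we use three quadratic forms, and we denote their bilinear forms by the same letters:

$$
Q(v)=(\mathbb Iv,\mathbb Iv)+\|v\|_N^2,\quad Q_Z(v)=(\mathbb Iv,\mathbb Iv)_Z+\|v\|_N^2,\quad Q'(v)=N^{1/4}\|\mathbb Iv\|_\mu^2+\|v\|^2_{\mathcal H}.
$$

For large $N$ we have $Q'\le Q$. Finally, let $L_\psi(v)=s_N^{-1}\langle\Phi'(F_0)v_1,\psi\rangle$.

**Lemma 5.2.** *We have $c_N:=\sup_{Q'(v)\le1}\|\mathbb Iv\|_\infty\to0$. The event $\mathcal E_N=\{Q'\le2Q_Z\}$ has probability tending to one. For every nonrandom $\gamma\in L^2(\mu)$,*

$$
\mathbb E\sup_{Q'(v)\le1}\big|(\mathbb Iv,\gamma)_Z-(\mathbb Iv,\gamma)\big|^2\le\sigma^{-2}c_N^2\,(\gamma,\gamma). \tag{5.4}
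$$

*Proof.* The unit ball of the RKHS $\mathcal H$ is compact in $\mathcal X$. Its image under $\mathbb I$ is thus compact in the supremum norm. If $Q'(v)\le1$, then $\mathbb Iv$ lies in this image and $\|\mathbb Iv\|_\mu\le N^{-1/8}$. Every uniform limit point of such functions, as $N\to\infty$, is continuous and vanishes almost everywhere. Hence $c_N\to0$.

Let $k_z$ represent $v\mapsto\mathbb Iv(z)$ for the inner product $Q'$. Its norm is at most $c_N$. The supremum in (5.4) is the squared norm of the centred sum of the independent vectors $\sigma^{-2}\gamma(Z_i)k_{Z_i}$. This gives (5.4).

The same computation for $k_{Z_i}\otimes k_{Z_i}$, in the Hilbert–Schmidt norm, shows that

$$
\Big|N^{-1}\sum_i\mathbb Iv(Z_i)^2-\|\mathbb Iv\|_\mu^2\Big|\le O_P(N^{-1/2})\,Q'(v)
$$

uniformly in $v$. Thus $Q'\le Q_Z+O_P(N^{-1/4})Q'$. □

**Lemma 5.3.** *Let $\psi\in C_c^\infty(\Omega)$ with $\mathbb V(\psi)=1$. There are nonrandom $\gamma_N\in L^2(\mu)$ and $v_N\in\mathcal H$ such that*

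$$
(\gamma_N,\gamma_N)\le1+o(1),\qquad\sup_{\|v\|_N\le1}|L_\psi(v)-(\mathbb Iv,\gamma_N)|\to0, \tag{5.5}
$$

$$
Q(v_N)=1,\qquad L_\psi(v_N)\to1,\qquad\|v_{N,1}\|_\infty\le N^{-1/3}, \tag{5.6}
$$

$$
(\mathbb Iv_N-\gamma_N,\mathbb Iv_N-\gamma_N)+\|v_N\|_N^2\to0. \tag{5.7}
$$

*Moreover, $(\mathbb Iv_N,\mathbb Iv_N)_Z\to1$ in probability, and $X_N:=\sigma^{-1}\sum_iW_i\,\mathbb Iv_N(Z_i)$ converges in law to $\mathcal N(0,1)$.*

*Proof.* Fix $\epsilon\in(0,1/4)$. Take $\gamma$ from (4.6) and put $\gamma_N=\sigma^2\gamma/(Ns_N)$. Then $\limsup(\gamma_N,\gamma_N)\le1+\epsilon$. By (4.4), the supremum in (5.5) is zero in (K) and $O((\log N)^{-\nu/2})$ in (U).

In (K), let $v=(\phi/\Phi'(F_0),0)$, where $\langle\phi,\psi\rangle>0$ and $\phi$ attains the supremum defining $\mathbb V(\psi)$ up to a factor $1-\epsilon$. Since $\|v\|_N^2=o(N)$, we have $\liminf L_\psi(v)^2/Q(v)\ge1-\epsilon$.

In (U), let $\phi=\psi/h_1^2$ and $v=(\phi/\Phi'(F_0),\eta_N)$, with $\eta_N$ from Proposition 4.4. Then $L_\psi(v)=s_N^{-1}\|\psi/h_1\|^2$ and $\|v\|_N^2=o(N\Lambda^{-\nu})$. By (4.7),

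$$
Q(v)\le(1+o(1))\frac{N\|\psi/h_1\|^2}{\pi\nu\,\sigma^2T|\mathcal O|\,\Lambda^\nu(1-2\epsilon)^\nu}.
$$

By (4.1), $\liminf L_\psi(v)^2/Q(v)\ge(1-2\epsilon)^\nu$.

In both cases put $v_N=v/Q(v)^{1/2}$. The properties of $\gamma_N$ give $\limsup L_\psi(v_N)^2\le1+\epsilon$. In particular $Q(v)^{-1/2}\lesssim 1/L_\psi(v)$, so $\|v_{N,1}\|_\infty\lesssim s_N$. Letting $\epsilon$ tend to zero sufficiently slowly with $N$ gives (5.5) and (5.6).

The left-hand side of (5.7) equals $1-2(\mathbb Iv_N,\gamma_N)+(\gamma_N,\gamma_N)$, which is at most $o(1)$. It follows that $(\mathbb Iv_N,\mathbb Iv_N)\to1$. Applying (5.4) with $\gamma=\mathbb Iv_N$ gives $(\mathbb Iv_N,\mathbb Iv_N)_Z\to1$. Given the design, $X_N$ is centred normal with this variance. □

*Proof of Theorems 2.5 and 2.6.* The linearized posterior is Gaussian, with Cameron–Martin inner product $Q_Z$. Its mean $\bar w=(\bar F,\bar\eta)$ satisfies

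$$
Q_Z(\bar w-w_0,v)=\sigma^{-1}\sum_iW_i\,\mathbb Iv(Z_i)-\langle w_0,v\rangle_N,\qquad v\in\mathcal H .
$$

Let $\hat v_\psi$ represent $L_\psi$ for $Q_Z$. It depends on the data only through the design. Under the linearized posterior, $L_\psi(w-w_0)$ is normal with variance $Q_Z(\hat v_\psi)$ and mean

$$
m_\psi=\sigma^{-1}\sum_iW_i\,\mathbb I\hat v_\psi(Z_i)-\langle w_0,\hat v_\psi\rangle_N. \tag{5.8}
$$

**Step 1: Uniform bounds.** For $\psi\in H^2(\mathbb R^d)$, take $\gamma$ from Proposition 4.2 with $f=f_0$, and let $\tilde\gamma=\sigma^2\gamma/(Ns_N)$. Then $\mathbb E(\tilde\gamma,\tilde\gamma)_Z=(\tilde\gamma,\tilde\gamma)\lesssim\|\psi\|_{H^2}^2$, and

$$
|L_\psi(v)|\le|(\mathbb Iv,\tilde\gamma)_Z|+|(\mathbb Iv,\tilde\gamma)_Z-(\mathbb Iv,\tilde\gamma)|+C\|\psi\|_{H^2}\|v\|_N .
$$

Take the supremum over $Q_Z(v)\le1$ and use Lemma 5.2. We get

$$
\mathbb E\big[1_{\mathcal E_N}Q_Z(\hat v_\psi)\big]\lesssim\|\psi\|_{H^2}^2. \tag{5.9}
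$$

Let $\psi_0=(1-\Delta)^\alpha F_0/\Phi'(F_0)$, which belongs to $H^2$. By (2.4),

$$
\langle w_0,v\rangle_N=N^{2b}s_NL_{\psi_0}(v)+\langle\eta_0,v_2\rangle_{\mathcal H_2}.
$$

Since $N^{2b}s_N\to0$, (5.9) yields, uniformly in $v$,

$$
|\langle w_0,v\rangle_N|\le o_P(1)\,Q_Z(v)^{1/2}+\|\eta_0\|_{\mathcal H_2}\|v\|_N. \tag{5.10}
$$

**Step 2: One functional.** Let $\psi\in C_c^\infty(\Omega)$ with $\mathbb V(\psi)=1$. We decompose

$$
\begin{aligned}
L_\psi(v)-Q_Z(v_N,v)={}&\big[L_\psi(v)-(\mathbb Iv,\gamma_N)\big]+\big[(\mathbb Iv,\gamma_N)-(\mathbb Iv,\gamma_N)_Z\big]\\
&+(\mathbb Iv,\gamma_N-\mathbb Iv_N)_Z-\langle v_N,v\rangle_N .
\end{aligned}
$$

Each term is $o_P(1)Q_Z(v)^{1/2}$, uniformly in $v$. For the first term this is (5.5), and for the second it is Lemma 5.2. For the last two it follows from (5.7) with the Cauchy–Schwarz and Markov inequalities.

Therefore $Q_Z(\hat v_\psi-v_N)\to0$ in probability. By Lemma 5.3, $Q_Z(\hat v_\psi)\to1$ and $\|\hat v_\psi\|_N\to0$ in probability. By (5.10), the second term in (5.8) is $o_P(1)$. The first differs from $X_N$ by a centred variable of conditional variance at most $Q_Z(\hat v_\psi-v_N)$. So $m_\psi=X_N+o_P(1)$. By homogeneity, for all $\psi\in C_c^\infty(\Omega)$,

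$$
Q_Z(\hat v_\psi)\to\mathbb V(\psi)\ \text{ in probability},\qquad m_\psi\to\mathcal N(0,\mathbb V(\psi))\ \text{ in law}. \tag{5.11}
$$

**Step 3: Convergence in $H^{-4}(\Omega)$.** Put $\hat f_N=f_0+\Phi'(F_0)(\bar F-F_0)$, so that $s_N^{-1}\langle\hat f_N-f_0,\psi\rangle=m_\psi$. When $\|F-F_0\|_\infty\le N^{-0.27}$, we have

$$
\|f-\hat f_N-\Phi'(F_0)(F-\bar F)\|_\infty\lesssim N^{-0.54}=o(s_N).
$$

By Proposition 5.1, it suffices to prove Definition 2.4(ii) for $s_N^{-1}\Phi'(F_0)(F-\bar F)$ under the linearized posterior. This is a centred Gaussian element with variance form $Q_Z(\hat v_\psi)$. By (5.11), polarization and the Cramér–Wold device, the finite-dimensional distributions in (i) and (ii) converge.

Let $(\psi_j)_{j\ge1}\subset C_c^\infty(\Omega)$ be an orthonormal basis of $H_0^4(\Omega)$. Since $2>d/2$, the embedding of this space into $H^2(\mathbb R^d)$ is Hilbert–Schmidt. So $\sum_j\|\psi_j\|_{H^2}^2<\infty$. Hence $\sum_j\mathbb V(\psi_j)<\infty$, and $\mathcal N_{\mathbb V}$ exists on $H^{-4}(\Omega)$.

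By (5.9), the sum $\sum_{j>J}Q_Z(\hat v_{\psi_j})$ tends to zero in probability as $N\to\infty$ and then $J\to\infty$. This sum is the second moment of the coordinates $j>J$ under the linearized posterior, which proves (ii). By (5.8) and (5.10), the expectation of $\sum_{j>J}m_{\psi_j}^2$ given the design is at most $O_P(1)$ times the same sum. This proves (i). □

### 5.3. Lower bounds

*Proof of Theorem 2.7.* We may assume that $\mathbb V(\psi)=1$. For $z\in\mathbb R$ put $w_z=w_0+zv_N$, with $v_N$ from Lemma 5.3. By (5.7), $\|w_z-w_0\|_{\mathcal H}\to0$ for each $z$.

By Lemma 3.3 and (5.6), the Kullback–Leibler divergence between $\mathbb P^N_{w_z}$ and $\mathbb P^\circ_{w_z}$ is

$$
\frac{N}{2\sigma^2}\|R_{w_z}\|_\mu^2=O(N^{-1/3}).
$$

Also $\ell^\circ(w_z)=zX_N-z^2/2+o_P(1)$. Hence the experiments $(\mathbb P_{w_z}^N)_{z\in\mathbb R}$ converge to the Gaussian shift experiment $(\mathcal N(z,1))_{z\in\mathbb R}$. The rescaled target is

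$$
s_N^{-1}\langle\Phi(F_0+zv_{N,1})-f_0,\psi\rangle=zL_\psi(v_N)+O(N^{-1/6})\to z .
$$

By the Hájek–Le Cam theorem [vdVW96, Theorem 3.11.5], the lower limit of the minimax risks is at least the minimax risk for estimating $z$ in the limit experiment. For quadratic loss that risk equals $1$. □

*Proof of Theorem 2.8.* Since $\mathcal K\eta_0=\partial_t^\theta(\bar u-u_0)$, we have $u_{f_0,\eta_0}=\bar u$. Let $\eta_*(s)=s^\theta\sin^3(s^{-1/2})$, which is continuous on $[0,\infty]$. The substitution $s=x^{-2}$ gives

$$
\mathcal K\eta_*(t)=\frac{2\theta}{\Gamma(1-\theta)}\int_0^\infty\frac{3\sin x-\sin3x}{4x}\,\frac{dx}{(1+tx^2)^{1+\theta}} .
$$

For $j=1,3$, move the principal value integral of $e^{ijx}x^{-1}(1+tx^2)^{-1-\theta}$ over $\mathbb R$ to the line $\operatorname{Im}x=1/(2\sqrt t)$. The pole contributes $i\pi$, and the new integral is $O(e^{-1/(2\sqrt t)})$. Thus

$$
\mathcal K\eta_*(t)=c_\theta+O\big(e^{-1/(2\sqrt t)}\big),\qquad c_\theta=\frac{\pi\theta}{2\Gamma(1-\theta)} .
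$$

Let $T_N=4T\log^2N$. For a small fixed $\epsilon'>0$, put

$$
f=f_0+\epsilon'c_\theta T_N^{-\theta}\psi,\qquad\eta(s)=\eta_0+\epsilon'\eta_*(s/T_N)\,\psi\bar u .
$$

This pair lies in the set over which the supremum is taken. Scaling gives $\mathcal K[\eta_*(\cdot/T_N)](t)=T_N^{-\theta}\mathcal K\eta_*(t/T_N)$. It follows that $\mathcal K(\eta-\eta_0)-(f-f_0)\bar u=O(N^{-1})$ on $\mathcal O_T$.

By (3.3), $\|u_{f,\eta}-\bar u\|_\infty\lesssim N^{-1}$. The Kullback–Leibler divergence between $\mathbb P^N_{f,\eta}$ and $\mathbb P^N_{f_0,\eta_0}$ is therefore $O(N^{-1})$, so their total variation distance tends to zero. The two values of the functional differ by a positive multiple of $(\log N)^{-2\theta}$. Take $c$ smaller than half of this multiple. Then the two error probabilities of any estimator add up to at least $1-o(1)$. □

## 6. Conclusions

For sufficiently smooth priors and ground truth, and under the nonvanishing conditions in (K) and (U), Bayesian credible intervals for smooth linear functionals of the potential are asymptotically valid. Their limiting variance matches the local minimax bound. With a known past, this is the classical picture. With an unknown past, the memory term absorbs the time frequencies below a threshold proportional to $\log N$. The remaining information comes from the singularity of the source, and the conformal geometry of the observation window determines its exact amount.

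Several questions remain. The threshold $\alpha\ge30$ comes from crude estimates in Proposition 5.1 and has not been optimized. We have not proved an upper bound matching Theorem 2.8, and we have not addressed the minimax rate in the $L^2$ norm. An unknown order $\theta$ and equations that are nonlocal in space are not covered.
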